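\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\el}{\eta_{\mathrm{local}}}
\newcommand{\eg}{\eta_{\mathrm{global}}}
\newcommand{\LA}{\mathcal{L}_{\mathcal{A}}}
\newcommand{\ftan}{f^{\mathrm{tan}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\title{Federated Adversarial Learning:\\ A Short Convergence Proof with a Corrected Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

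\begin{document}
\maketitle

\begin{abstract}
In federated adversarial learning (FAL), clients take $K$ local steps of
adversarial training and a server averages their updates. Li, Song and Yang
state that FAL brings the robust training loss of a wide two-layer ReLU network
below $\epsilon$ on any well-separated data, using the local step size $1/K$.
We show that this statement is false as printed: it fails for $K=2$ and one
training point, whatever the global step size. We then prove it with one change,
the local step size $\epsilon/(8Km^{1/3})$, where $m$ is the width. The bounds
on the width, the number of rounds and the failure probability are all
retained. The proof is short and self-contained, and it uses neither a
pseudo-network nor gradient coupling. We construct one weight matrix at which
every linearization of the network near initialization fits the data robustly,
and observe that each round with large loss moves the server closer to that
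matrix. The construction also gives a width polynomial in all parameters when
the perturbation radius is at most a third of the separation.
\end{abstract}

\section{Introduction}

Federated averaging \cite{mmr17} trains a shared model on data that stay with
the clients. Adversarial training \cite{mms18} makes a model robust by training
it on perturbed inputs. Li, Song and Yang \cite{lsy} call the combination
\emph{federated adversarial learning} (FAL). Their main result,
\cite[Theorem 4.1]{lsy}, says that FAL reaches robust training loss $\epsilon$
on an over-parameterized two-layer ReLU network, for any number of local steps
and any division of the data among the clients.\footnote{All statements about
\cite{lsy}, including theorem numbers, refer to the arXiv version of August
2022.}

Their argument has several layers. It couples the server's update to the true
gradient, and the true gradient to that of a pseudo-network. It also imports
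three results from the centralized analysis of Zhang et al.\ \cite{zpd20}:
uniform approximation of the network by the pseudo-network, robust fitting by
a polynomial, and approximation of that polynomial by a pseudo-network. The
last two rest on further results from \cite{fmms16} and \cite{all19}. This
suggests a question:
\begin{center}
\emph{Is there a direct reason why FAL converges, short enough to prove from
scratch?}
\end{center}
There is, but the theorem first needs a correction. Our contributions are the
following.
\begin{itemize}
\item We show that the local step size $1/K$ in \cite[Theorem 4.1]{lsy} is too
large for the conclusion to hold (Theorem~\ref{thm:counter}). So we do not prove
the statement exactly as printed, and no proof of it exists.
\item We prove the statement with a rescaled local step size and with all its
bounds intact (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The proof
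consists of one existence theorem and a perceptron-style argument. Its only
outside ingredients are textbook facts.
\item We improve the exponent in the width from $O(1/\gamma)$ to
$O(\delta^2/\gamma)$. Here $\delta$ is the separation of the data, $\rho$ is the
perturbation radius, and $\gamma\le\delta(\delta-2\rho)$. For $\rho\le\delta/3$
the exponent can be taken to be an absolute constant.
\end{itemize}

\section{Related Work}

\paragraph{Convergence of Adversarial Training}
Gao et al.\ \cite{gcl19} analyzed adversarial training of wide networks as
online gradient descent. Zhang et al.\ \cite{zpd20} obtained width
$\poly(d,(n/\epsilon)^{1/\gamma})$ for $n$ separated points, with step size
$\Theta(\epsilon m^{-1/3})$. We keep their idea of fitting the labels by a sum
of approximate step functions, one for each training point. Li and Telgarsky
\cite{lt23} bound the adversarial test error of centralized training with the
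logistic loss and an optimal adversary, in terms of the norm of a reference
model. The only earlier argument that we know for the federated statement is
the one in \cite{lsy}.

\paragraph{Analysis near Initialization}
Several of our techniques are borrowed. Ji and Telgarsky \cite{jt20} use the
homogeneity of the ReLU to evaluate a reference matrix in the features of the
current iterate, and they track the distance to that matrix, as in the
perceptron proof \cite{n62}. Ji, Li and Telgarsky \cite{jlt21} linearize
uniformly over all inputs and over a Frobenius ball of weights. Our treatment
of the neurons that change sign follows theirs. Ji, Telgarsky and Xian
\cite{jtx20} obtain a reference matrix by truncating an infinite-width model and
moving only the weights on a constant input coordinate. Allen-Zhu, Li and Liang
\cite{all19} represent power series by threshold features through Hermite
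polynomials. Powers of $\sin z/z$ are classical Jackson-type kernels. We
combine these tools so that a single estimate replaces the separate
approximation and coupling statements of \cite{lsy,zpd20}.

\paragraph{Local Steps in Federated Learning}
Bounding a client's drift by the total length of its steps is standard
\cite{s19}. It is also known that large local steps can bias federated
averaging \cite{lhy20,ck20}. Our counterexample is an instance of such bias
that needs no heterogeneity at all.

\section{Problem Formulation}

We use the model of \cite{lsy}, and point out the two places where its
definitions need to be made precise.

\subsection{Notations}
We write $W_r$ for column $r$ of a matrix $W$, and $\|\cdot\|_F$ and
$\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. Let
$\sigma(z)=\max\{z,0\}$, and let $e_d$ be the last standard basis vector of
$\R^d$. Throughout, $C$ is a sufficiently large absolute constant.

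\subsection{Problem Setup}
Inputs lie in $\mathcal{X}=\{x\in\R^d:\|x\|_2=1,\ x_d=1/2\}$. The network with
weights $W\in\R^{d\times m}$ is
\[
f_W(x)=\sum_{r=1}^m a_r\,\sigma(\ip{W_r}{x}+b_r).
\]

\begin{definition}[Initialization]
Each $a_r$ is uniform on $[-m^{-1/3},m^{-1/3}]$, and each entry of
$U(0)\in\R^{d\times m}$ and of $b\in\R^m$ is $\mathcal{N}(0,1/m)$, all
independently. Training never changes $a$ or $b$.
\end{definition}

Column $r$ of the gradient $\nabla f_W(x)$ is
$a_r\ind\{\ip{W_r}{x}+b_r\ge0\}\,x$. Put $G:=m^{1/6}$. Since $\|a\|_2\le G$,
for all $V,W$ and all $x\in\mathcal{X}$ we have
\begin{equation}\label{eq:lip}
\|\nabla f_W(x)\|_F\le G,\qquad |f_W(x)-f_V(x)|\le G\|W-V\|_F.
\end{equation}

\begin{definition}[Dataset and separability]
Client $c\in[N]$ holds $J$ examples
$(x_{c,j},y_{c,j})\in\mathcal{X}\times[-1,1]$. We also list all $n=NJ$ examples
as $(x_i,y_i)_{i\in[n]}$. Let $\gamma,\delta,\rho\in(0,1/2)$ satisfy
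$\gamma\le\delta(\delta-2\rho)$. The data are \emph{$\gamma$-separable} if
$\|x_i-x_{i'}\|_2\ge\delta$ whenever $i\ne i'$.
\end{definition}

Thus separation is required of all distinct examples, as in
\cite[Lemma F.1]{lsy}.

\begin{definition}[Adversary]
Let $\mathcal{B}(x,\rho)=\{x'\in\mathcal{X}:\|x'-x\|_2\le\rho\}$. A
\emph{$\rho$-bounded adversary} is any map $\mathcal{A}$ that sends a network
$f$ and an example $(x,y)$ to a point $\mathcal{A}(f,x,y)\in\mathcal{B}(x,\rho)$.
\end{definition}

\subsection{Federated Adversarial Learning}

\begin{definition}[Lipschitz convex loss]
The loss $\ell:\R^2\to\R$ is $1$-Lipschitz, is convex in its first argument,
and satisfies $\ell(y,y)=0$. For a batch $S$, let $\mathcal{L}(f,S)$ be the mean
of $\ell(f(x),y)$ over $(x,y)\in S$, counted with multiplicity.
\end{definition}

The gradient of $\ell(f_W(x),y)$ means $\ell'\,\nabla f_W(x)$, where
$\ell'\in[-1,1]$ is any subgradient of $\ell(\cdot,y)$ at $f_W(x)$.

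\begin{algorithm}[ht]
\caption{Federated Adversarial Learning \cite{lsy}}\label{alg:fal}
\begin{algorithmic}[1]
\For{$t=0,\dots,T$}
  \For{each client $c\in[N]$}
    \State $W_c(t,0)\gets U(t)$
    \For{$k=0,\dots,K-1$}
      \State $\widetilde x_{c,j}(t,k)\gets\mathcal{A}(f_{W_c(t,k)},x_{c,j},y_{c,j})$ for all $j\in[J]$
      \State $S_c(t,k)\gets\big((\widetilde x_{c,j}(t,k'),y_{c,j}):j\in[J],\ 0\le k'\le k\big)$
      \State $W_c(t,k+1)\gets W_c(t,k)-\el\nabla\mathcal{L}(f_{W_c(t,k)},S_c(t,k))$
    \EndFor
  \EndFor
  \State $U(t+1)\gets U(t)+\frac{\eg}{N}\sum_{c=1}^N(W_c(t,K)-U(t))$
\EndFor
\end{algorithmic}
\end{algorithm}

Batches accumulate within a round, as in the pseudocode of \cite{lsy}. All our
results and proofs also hold if $S_c(t,k)$ contains only the $J$ newest
examples.

The robust loss of \cite[Definition 3.6]{lsy} evaluates the global network on
examples generated against the local networks, without naming the local step.
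The proof there identifies it with the loss on the examples used in the round.
Accordingly, we average over the round's batches.

\begin{definition}[Robust training loss]\label{def:loss}
$\displaystyle \LA(f_{U(t)}):=\frac1{NK}\sum_{c=1}^N\sum_{k=0}^{K-1}
\mathcal{L}(f_{U(t)},S_c(t,k))$.
\end{definition}

Other readings are treated at the end of the next section.

\section{Our Result}

\begin{theorem}[Convergence of FAL]\label{thm:main}
Let the data be $\gamma$-separable, let $\epsilon\in(0,1)$, and let
\begin{equation}\label{eq:width}
R:=\delta^{-4}(2n/\epsilon)^{C\delta^2/\gamma},\qquad
m\ge\max\{Cd^4,\ (300R^2/\epsilon)^{18}\}.
\end{equation}
With probability at least $1-\exp(-\Omega(m^{1/3}))$ over the initialization,
the following holds for every $\rho$-bounded adversary and every $K\ge1$. If the
step sizes $\el,\eg>0$ satisfy
\begin{equation}\label{eq:steps}
(K-1)\,\el\, m^{1/3}\le\epsilon/8,\qquad
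\eta:=K\,\el\,\eg\, m^{1/3}\le\epsilon/2,
\end{equation}
then for every $T\ge 8R^2/(\eta\epsilon)$, Algorithm~\ref{alg:fal} achieves
\[
\min_{t\in[T]}\LA(f_{U(t)})\le\epsilon .
\]
\end{theorem}

The next statement is \cite[Theorem 4.1]{lsy} with only $\el$ changed.

\begin{corollary}[The corrected theorem]\label{cor:main}
For $\gamma$-separable data and $\epsilon\in(0,1)$, there is
$R=\poly((NJ/\epsilon)^{1/\gamma})$ with the following property. For all
$K\ge1$, $T\ge\poly(R/\epsilon)$ and $m\ge\poly(d,(NJ/\epsilon)^{1/\gamma})$,
Algorithm~\ref{alg:fal} with
\[
\eg=1/\poly(NJ,R,1/\epsilon)\quad\text{and}\quad
\el=\frac{\epsilon}{8m^{1/3}}\cdot\frac1K
\]
achieves $\min_{t\in[T]}\LA(f_{U(t)})\le\epsilon$ with probability at least
$1-\exp(-\Omega(m^{1/3}))$.
\end{corollary}

\begin{proof}
Any $\eg\in(0,1]$ satisfies \eqref{eq:steps} with $\eta=\eg\epsilon/8$, so
$T\ge64R^2/(\eg\epsilon^2)$ suffices. Since $\gamma\le\delta^2$, we have
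$\delta^{-4}\le\gamma^{-2}\le4^{1/\gamma}$, and hence
$n\le R\le(2n/\epsilon)^{(C+2)/\gamma}$. For $n\ge2$ use
$2n/\epsilon\le(n/\epsilon)^2$. For $n=1$, Theorem~\ref{thm:main} holds with
$R=8$, because Lemma~\ref{lem:infinite} then holds with $h\equiv2y_1$ and the
rest of the proof uses only $R\ge1$.
\end{proof}

The local step size does have to change.

\begin{theorem}[The step size $1/K$ fails]\label{thm:counter}
Take $N=J=1$, any example $(x,1)$ with $x\in\mathcal{X}$, the adversary that
returns its input, and
\[
\ell(z,y)=\max\{(z-y)/2,\ (y-z)/6\},\qquad K=2,\qquad \el=1/K.
\]
Fix $T\ge1$, and let $\eg>0$ be any function of $m$. With probability tending
to $1$ as $m\to\infty$, we have $\LA(f_{U(t)})\ge1/12$ for all $0\le t\le T$.
\end{theorem}

In \cite[Theorem 4.1]{lsy} the bound on $T$ does not depend on $m$, and $m$ may
be arbitrarily large. So Theorem~\ref{thm:counter} contradicts that statement
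for every $\epsilon<1/12$.

\paragraph{Discussion}
The gap in \cite{lsy} lies between its two main steps. Its Theorem E.3 needs a
reference matrix whose columns are within $R/m^{3/4}$ of initialization, while
its Theorem F.3 supplies one within $R/m^{2/3}$. At the larger radius, the
coupling bound $O(m^{2/3})$ of its Lemma E.4 leaves an error of order $R$.

The value $\el=1/K$ remains valid in two settings. For $K=1$, conditions
\eqref{eq:steps} allow $\el=1$ and $\eg=\epsilon/(2m^{1/3})$. (The proof in
\cite{lsy} also puts a factor $m^{-1/3}$ in $\eg$.) For general $K$, one may
instead start from $(\nu a,U(0)/\nu,b/\nu)$ with $\nu^2=\epsilon/(8m^{1/3})$.
This leaves the initial function unchanged and has the same effect as
multiplying $\el$ by $\nu^2$, so the printed step sizes then produce exactly
the networks of Corollary~\ref{cor:main}.

If $\rho\le\delta/3$, we may take $\gamma=\delta^2/3$, and width
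$\poly(d,n,1/\epsilon,1/\delta)$ suffices. This is the behavior for small $\rho$
that is asked for in \cite[Section 7]{zpd20}.

\paragraph{Other readings of the robust loss}
Let $\Lambda(t,k)$ be the mean loss of $f_{U(t)}$ on the $n$ examples generated
at local step $k$. Then $\LA(f_{U(t)})$ is a convex combination of the
$\Lambda(t,k)$, with weights at least $1/K^2$. So Theorem~\ref{thm:main} gives
$\Lambda(t,k)\le\epsilon$ for some $t$ and $k$. For a nonnegative loss, applying
it with $\epsilon/K^2$ gives this for all $k$ at once, although the bounds then
depend on $K$. For the worst-case adversary there is no such cost. By
\eqref{eq:lip} and \eqref{eq:drift} below, the local and global networks differ
by at most $\epsilon/8$ on $\mathcal{X}$, so every $\Lambda(t,k)$ is within
$\epsilon/4$ of
$\frac1n\sum_i\max_{x\in\mathcal{B}(x_i,\rho)}\ell(f_{U(t)}(x),y_i)$. In
Theorem~\ref{thm:counter} all these readings coincide.

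\section{Proof Sketch}

\subsection{Existence of a common target}

\begin{definition}[Tangent network]
The linearization of the network at $W$, evaluated at $V$, is
\begin{equation}\label{eq:tan}
\ftan_W(x;V):=f_W(x)+\ip{\nabla f_W(x)}{V-W}
=\sum_{r=1}^m a_r\ind\{\ip{W_r}{x}+b_r\ge0\}(\ip{V_r}{x}+b_r).
\end{equation}
\end{definition}

The last expression depends on $W$ only through its activation pattern, which
changes little near initialization. So one matrix can serve for all such $W$.

\begin{theorem}[Existence]\label{thm:exist}
Let the data be $\gamma$-separable, let $\epsilon\in(0,1)$, and assume
\eqref{eq:width}. With probability at least $1-\exp(-\Omega(m^{1/3}))$, there is
$U^*$ with $\|U^*-U(0)\|_F\le R/G$ such that
\[
|\ftan_W(x;U^*)-y_i|\le\epsilon/4
\]
for all $W$ with $\|W-U(0)\|_F\le3R/G$, all $i\in[n]$ and all
$x\in\mathcal{B}(x_i,\rho)$.
\end{theorem}

To prove it, we write down an entire function that approximates a step. We
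replace its monomials by Hermite polynomials to get an infinite-width model,
and we sample that model at the initial weights.

\subsection{Convergence of federated learning}

By convexity of the loss, Theorem~\ref{thm:exist} implies that the negative
gradient of any badly fitted example points toward $U^*$. This holds for every
client, every perturbation and every nearby local iterate, so it survives
averaging. We therefore never compare two gradients, and heterogeneity plays no
role. A round with loss above $\epsilon$ decreases $\|U(t)-U^*\|_F^2$ by a fixed
amount. This keeps the iterates in the ball where Theorem~\ref{thm:exist}
applies, and it limits the number of consecutive such rounds.

\section{Conclusion}

FAL converges on separated data because all clients move toward a common
target. This gives the guarantee stated in \cite{lsy} when a round of local
training changes the network's output by $O(\epsilon)$. With the step size $1/K$
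the output can change by order $m^{1/3}$, and the guarantee fails. We leave open
whether polynomial width suffices as $\rho$ approaches $\delta/2$.

\appendix

\paragraph{Roadmap}
Section~\ref{sec:prob} proves the one concentration lemma that the main proof
needs. Section~\ref{sec:conv} deduces Theorem~\ref{thm:main} from
Theorem~\ref{thm:exist}, which is proved in Section~\ref{sec:exist}.
Section~\ref{sec:counter} proves Theorem~\ref{thm:counter} and is independent of
the other three.

\section{Probability Tools}\label{sec:prob}

We use two textbook facts \cite[Sections 2.6 and 4.2]{v18}. The first is a case
of Hoeffding's inequality for sub-Gaussian variables. If $X_1,\dots,X_m$ are
i.i.d.\ and $|X_1|\le2+|Y|$ for a standard normal $Y$, then
\[
\Pr\Big[\Big|\frac1m\sum_{r=1}^mX_r-\E X_1\Big|>s\Big]\le2\exp(-\Omega(ms^2))
\qquad\text{for all }s>0.
\]
The second is that, for $s\in(0,1)$, the unit sphere of $\R^{d+1}$ has an
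$s$-net of size at most $(3/s)^{d+1}$.

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let $(\xi_r,g_r)_{r\in[m]}$ be i.i.d.\ copies of a pair $(\xi,g)$, where
$g\sim\mathcal{N}(0,I_{d+1})$ and $|\xi|\le1$; $\xi$ may depend on $g$. Let
$\psi:\R\to\R$ be $m$-Lipschitz with $|\psi(z)|\le2+|z|$. If $m\ge Cd^4$, then
with probability at least $1-\exp(-\Omega(m^{1/3}))$, all unit vectors $u$
satisfy
\[
\Big|\frac1m\sum_{r=1}^m\xi_r\psi(\ip{g_r}{u})-\E[\xi\psi(\ip{g}{u})]\Big|
\le m^{-1/3}.
\]
\end{lemma}

\begin{proof}
Take an $m^{-3}$-net of size at most $(3m^3)^{d+1}=\exp(O(m^{1/4}\log m))$. By
Hoeffding's inequality and a union bound, the deviation is at most
$m^{-1/3}/2$ on the net, with the stated probability. Except with probability
$2m(d+1)e^{-m/2}$, every coordinate of every $g_r$ is at most $\sqrt m$ in
absolute value, so $\|g_r\|_2\le m$. The average and the expectation are then
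both $m^2$-Lipschitz in $u$. Passing from the net to the sphere adds at most
$2/m\le m^{-1/3}/2$.
\end{proof}

\section{Convergence}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:exist}, and put
$D_t:=G\|U(t)-U^*\|_F$. Unrolling round $t$ gives
\[
U(t+1)=U(t)-\frac{\eta}{G^2}\widetilde\nabla_t,\qquad
\widetilde\nabla_t:=\frac1{NK}\sum_{c=1}^N\sum_{k=0}^{K-1}
\nabla\mathcal{L}(f_{W_c(t,k)},S_c(t,k)).
\]
By \eqref{eq:lip}, each gradient here has norm at most $G$. Hence
$\|\widetilde\nabla_t\|_F\le G$ and $D_1\le D_0+\eta\le R+1/2$. By
\eqref{eq:steps}, every $W=W_c(t,k)$ with $k\le K-1$ also satisfies
\begin{equation}\label{eq:drift}
G\|W-U(t)\|_F\le(K-1)\el G^2\le\epsilon/8.
\end{equation}

Suppose $D_t\le R+1/2$. Each such $W$ then has
$G\|W-U(0)\|_F\le\epsilon/8+D_t+R\le3R$, so Theorem~\ref{thm:exist} applies to
it. Let $(x,y)\in S_c(t,k)$, and let $\Gamma=\ell'\nabla f_W(x)$ be the gradient
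of its loss at $W$. By the properties of $\ell$,
\[
\ell(f_W(x),y)+\ip{\Gamma}{U^*-W}
\le\ell(\ftan_W(x;U^*),y)\le|\ftan_W(x;U^*)-y|\le\epsilon/4.
\]
Keep $\Gamma$ fixed and replace $W$ by $U(t)$ in the two terms on the left. By
\eqref{eq:lip} and \eqref{eq:drift}, each changes by at most $\epsilon/8$.
Averaging over the batch, and then over $c$ and $k$, gives
\[
\ip{\widetilde\nabla_t}{U(t)-U^*}\ge\LA(f_{U(t)})-\epsilon/2.
\]
If moreover $\LA(f_{U(t)})>\epsilon$, then
\[
D_{t+1}^2\le D_t^2-2\eta\ip{\widetilde\nabla_t}{U(t)-U^*}+\eta^2
<D_t^2-\eta\epsilon+\eta^2\le D_t^2-\eta\epsilon/2,
\]
and in particular $D_{t+1}\le R+1/2$. So if $\LA(f_{U(t)})>\epsilon$ for all
$t\in[T]$, induction gives
\[
0\le D_{T+1}^2<(R+1/2)^2-T\eta\epsilon/2\le(R+1/2)^2-4R^2<0,
\]
a contradiction.
\end{proof}

\section{Existence}\label{sec:exist}

\subsection{An entire step function}

\begin{lemma}[Step function]\label{lem:step}
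Let $s_0\in[0,1]$, $\kappa\in(0,1]$, and let $q\ge1$ be an integer. There is an
entire function $F(s)=\sum_{k\text{ odd}}c_ks^k$ with real coefficients
$|c_k|\le2^{-k}e^{8q/\kappa}$ such that
\[
|F(s)-\ind\{s\ge s_0\}|\le4^{1-q}\qquad
\text{whenever } s\ge0\text{ and }|s-s_0|\ge2\kappa.
\]
\end{lemma}

\begin{proof}
Let $\sinc z=(\sin z)/z$ and $A=\int_\R\sinc^{2q}z\,dz$. For $|z|\le q^{-1/2}$
we have $\sinc^{2q}z\ge(1-z^2/6)^{2q}\ge2/3$, so $A\ge q^{-1/2}$. Define the odd
entire function
\[
F(s):=\frac1{A\kappa}\int_{-s}^{s}\sinc^{2q}\Big(\frac{u-s_0}{\kappa}\Big)\,du.
\]
For $s\ge0$ we have $F(s)=\Pr[|s_0+\kappa Z|\le s]$, where $Z$ has density
$A^{-1}\sinc^{2q}$. So the error in the statement is at most
\[
\Pr[|Z|\ge2]\le2\sqrt q\int_2^\infty z^{-2q}\,dz\le4^{1-q}.
\]
For complex $z$ we have $|\sinc z|\le e^{|z|}$. On the circle $|s|=2$ this gives
$|F(s)|\le(4\sqrt q/\kappa)e^{6q/\kappa}\le e^{8q/\kappa}$, and Cauchy's
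estimate bounds the coefficients.
\end{proof}

\subsection{Robust fitting at infinite width}

For $x\in\mathcal{X}$ let $\bar x:=(x,1)/\sqrt2$. This is a unit vector in
$\R^{d+1}$, and
\[
\ip{\bar x}{\bar x'}=1-\|x-x'\|_2^2/4\in[0,1].
\]

\begin{lemma}[Infinite width]\label{lem:infinite}
Let $g\sim\mathcal{N}(0,I_{d+1})$. There is a measurable
$h:\R^{d+1}\to[-R/4,R/4]$ such that
\[
\big|\E[h(g)\ind\{\ip{g}{\bar x}\ge0\}]-y_i\big|\le\epsilon/8
\qquad\text{for all } i\in[n],\ x\in\mathcal{B}(x_i,\rho).
\]
\end{lemma}

\begin{proof}
\emph{Fitting the labels.}
Let $p$ be the largest odd integer not exceeding $\delta^{-2}$. Since
$\delta<1/2$, we have $p\ge\delta^{-2}/2$. Put
\[
s_+:=(1-\rho^2/4)^p,\qquad s_-:=(1-(\delta-\rho)^2/4)^p.
\]
If $x\in\mathcal{B}(x_i,\rho)$, then $\ip{\bar x_i}{\bar x}^p\ge s_+$, while
$0\le\ip{\bar x_{i'}}{\bar x}^p\le s_-$ for $i'\ne i$. The mean value theorem
and Bernoulli's inequality give
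\[
s_+-s_-\ge p\Big(1-\frac{p\delta^2}{4}\Big)\frac{\delta(\delta-2\rho)}4
\ge\frac{3\gamma}{32\delta^2}.
\]
Apply Lemma~\ref{lem:step} with $s_0=(s_++s_-)/2$, $\kappa=(s_+-s_-)/4$ and
$q=\lceil\log_4(64n/\epsilon)\rceil$. The function
\[
f^*(x):=\sum_{i=1}^ny_iF(\ip{\bar x_i}{\bar x}^p)
\]
is then within $n4^{1-q}\le\epsilon/16$ of $y_i$ on each
$\mathcal{B}(x_i,\rho)$.

\emph{Representing $f^*$.}
Let $\varphi$ be the standard normal density and
$H_k=(-1)^k\varphi^{(k)}/\varphi$ the Hermite polynomials. For jointly Gaussian
standard normals $Y,Y'$ with correlation $s$, recall that $\E[H_k(Y)^2]=k!$ and
$\E[H_k(Y)\mid Y']=s^kH_k(Y')$. Thus, for odd $k$,
\[
\E[H_k(Y)\ind\{Y'\ge0\}]=\beta_ks^k,\qquad
\beta_k:=\int_0^\infty H_k\varphi=\varphi^{(k-1)}(0)
=\pm\frac{(k-2)!!}{\sqrt{2\pi}},
\]
where $(-1)!!=1$. Since $\sqrt{k!}\le k!!$, the $L^2$ norm of $H_k(Y)/\beta_k$
is at most $3k$. So the series
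\[
h_0(g):=\sum_{i=1}^ny_i\sum_{k\text{ odd}}c_k\,
\frac{H_{pk}(\ip{g}{\bar x_i})}{\beta_{pk}}
\]
converges in $L^2$, with norm at most
$3np\sum_kk|c_k|\le B:=6npe^{8q/\kappa}$. Termwise integration gives
$\E[h_0(g)\ind\{\ip{g}{\bar x}\ge0\}]=f^*(x)$.

\emph{Truncation.}
Let $h:=h_0\ind\{|h_0|\le R/4\}$, so that $\E|h(g)-h_0(g)|\le4B^2/R$. We have
$p\le\delta^{-2}$, $q/\kappa=O((\delta^2/\gamma)\log(2n/\epsilon))$ and
$\delta^2/\gamma\ge1$. Hence the $R$ of \eqref{eq:width} is at least
$64B^2/\epsilon$ when $C$ is large, and truncation costs at most $\epsilon/16$.
\end{proof}

\subsection{Existence result}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $\alpha_r:=m^{1/3}a_r$, which is uniform on $[-1,1]$, and
$g_r:=\sqrt m\,(U_r(0),b_r)\sim\mathcal{N}(0,I_{d+1})$. With $h$ from
Lemma~\ref{lem:infinite}, define
\[
U_r^*:=U_r(0)+4m^{-2/3}\sgn(a_r)\,h(g_r)\,e_d.
\]
Each column moves by at most $Rm^{-2/3}$, so $\|U^*-U(0)\|_F\le R/G$. For given
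$x$ and $W$, write
\[
z_r:=\ip{g_r}{\bar x},\qquad v_r:=2|\alpha_r|h(g_r),\qquad
I_r:=\ind\{\ip{W_r}{x}+b_r\ge0\},\qquad\lambda:=\sqrt2\,m^{1/6}.
\]
Note that $|v_r|\le R$ and $\E[v_r\mid g_r]=h(g_r)$. Since $x_d=1/2$, formula
\eqref{eq:tan} becomes
\begin{equation}\label{eq:sum}
\ftan_W(x;U^*)=\frac1m\sum_{r=1}^mI_r(\lambda\alpha_rz_r+v_r).
\end{equation}
We compare it with a sum that does not involve $W$:
\begin{equation}\label{eq:Q}
Q(x):=\frac1m\sum_{r=1}^m\big(\lambda\alpha_r\sigma(z_r)+v_r\chi(z_r)\big),
\qquad\chi(z):=\min\{1,\sigma(z)/\theta\},\qquad\theta:=m^{-1/9}.
\end{equation}
Below we use $1\le R\le m^{1/18}$, which follows from \eqref{eq:width}.

\emph{Concentration.}
Apply Lemma~\ref{lem:conc} three times, with $(\xi_r,\psi)$ equal to
$(\alpha_r,\sigma)$, $(v_r/R,\chi)$ and $(1,\ z\mapsto\sigma(2-|z|/\theta))$.
The first expectation is $0$. Also, $\chi(z)=\ind\{z\ge0\}$ outside
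$[0,\theta]$, an interval of Gaussian measure at most $\theta$. So the first two
applications give, for all $x\in\mathcal{X}$,
\begin{equation}\label{eq:err1}
\big|Q(x)-\E[h(g)\ind\{\ip{g}{\bar x}\ge0\}]\big|
\le(\lambda+R)m^{-1/3}+R\theta\le4m^{-1/18}.
\end{equation}
The third function is at least $1$ on $[-\theta,\theta]$ and has integral
$4\theta$. So for all $x\in\mathcal{X}$,
\begin{equation}\label{eq:band}
\frac1m\sum_{r=1}^m\ind\{|z_r|\le\theta\}
\le\frac{4\theta}{\sqrt{2\pi}}+m^{-1/3}\le3\theta.
\end{equation}
The rest of the proof is deterministic.

\emph{Comparison.}
Let $\|W-U(0)\|_F\le3R/G$ and $\Delta_r:=\sqrt m\,\|W_r-U_r(0)\|_2$, so that
$\frac1m\sum_r\Delta_r^2\le9R^2m^{-1/3}=9R^2\theta^3$. The number
$\sqrt m(\ip{W_r}{x}+b_r)$ is within $\Delta_r$ of $\sqrt2z_r$. If
$|z_r|>\max\{\theta,\Delta_r\}$, then $I_r=\chi(z_r)=\ind\{z_r\ge0\}$, and the
$r$-th terms of \eqref{eq:sum} and \eqref{eq:Q} agree. Otherwise
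$|z_r|\le\theta$ or $\theta<|z_r|\le\Delta_r$, and the terms differ by at most
\[
\lambda|z_r|+R\le(\lambda\theta+R)
\big(\ind\{|z_r|\le\theta\}+\Delta_r^2/\theta^2\big).
\]
We average over $r$, using \eqref{eq:band} and
$\lambda\theta+R\le\frac52m^{1/18}$:
\begin{equation}\label{eq:err2}
|\ftan_W(x;U^*)-Q(x)|\le(\lambda\theta+R)(3\theta+9R^2\theta)
\le30R^2m^{-1/18}.
\end{equation}
For $x\in\mathcal{B}(x_i,\rho)$, Lemma~\ref{lem:infinite}, \eqref{eq:err1} and
\eqref{eq:err2} now give
\[
|\ftan_W(x;U^*)-y_i|\le\epsilon/8+34R^2m^{-1/18}\le\epsilon/4.\qedhere
\]
\end{proof}

\section{Counterexample}\label{sec:counter}

The idea is that the first local step overshoots the label, and the second step
more than undoes it, because the loss is steeper on that side.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The loss is a nonnegative Lipschitz convex loss, and a single example is
trivially separable. Every batch consists of copies of $(x,1)$. So it suffices
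to show that $f_{U(t)}(x)\le1/2$ for $0\le t\le T$. In this proof $m$ is large,
and implicit constants may depend on $T$.

\emph{Dynamics.}
Let $u_r(t):=\ip{U_r(t)}{x}+b_r$ be the preactivation of neuron $r$, and
$u_r:=u_r(0)\sim\mathcal{N}(0,2/m)$. A neuron is \emph{active} if its
preactivation is nonnegative. Inactive neurons do not move. A local step adds
$a_r/12$ to the preactivation of an active neuron if the output is below $1$. It
adds $-a_r/4$ if the output is above $1$, and something in between if the output
equals $1$. With $\mu:=\eg/6$, we therefore always have
\begin{equation}\label{eq:move}
u_r(t+1)-u_r(t)=sa_r\quad\text{for some }s\in[-3\mu,\mu].
\end{equation}
Say that a round \emph{overshoots} if the output is below $1$ at its start and
above $1$ after its first local step. In such a round, every active neuron with
$a_r>0$ takes both steps, so $u_r(t+1)=u_r(t)-\mu a_r$.

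\emph{Initialization.}
Let $\mu_0:=m^{-1/15}$, and define
\[
M(s):=\sum_r|a_r|u_r\ind\{u_r\ge s|a_r|\},\qquad
P(s):=\sum_ra_r\sigma(u_r-s|a_r|),
\]
and $\mathcal{I}:=\{r:a_r>0,\ u_r\ge T\mu_0a_r\}$. The function $M$ is
nonincreasing on $s>0$. With probability tending to $1$, the following three
statements hold.
\begin{itemize}
\item[(a)] $M(\mu_0)\le m^{-1/60}$. Indeed, $|a_r|$ has density at most
$m^{1/3}$, so
$\E M(\mu_0)\le m^{4/3}\E|u_1|^3/(2\mu_0^2)=O(m^{-1/30})$, and Markov's
inequality applies.
\item[(b)] $P(\mu t)\le1/2$ for $t=0,\dots,T$. Indeed, each $P(\mu t)$ has mean
$0$ by the symmetry of $a_r$, and variance at most $2m^{-2/3}$.
\item[(c)] $\sum_{r\in\mathcal{I}}a_r^2\ge m^{1/60}$. Indeed, let
$a_*:=m^{-13/30}/T$. Every neuron with $u_r\ge m^{-1/2}$ and
$a_r\in[a_*/2,a_*]$ is in $\mathcal{I}$. The number of these neurons is binomial
with mean $\Theta(m^{9/10})$, so by Chebyshev's inequality they contribute
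$\Omega(m^{9/10}a_*^2)=\Omega(m^{1/30})$.
\end{itemize}

\emph{Claim: if $0\le t\le T$, $\mu t\le T\mu_0$, and all rounds before $t$
overshoot, then $f_{U(t)}(x)\le1/2$ and round $t$ overshoots.}

For $a_r>0$ we have $\sigma(u_r(t))=\sigma(u_r-\mu ta_r)$. For $a_r<0$,
\eqref{eq:move} gives $u_r(t)\ge u_r-\mu t|a_r|$. Hence
$f_{U(t)}(x)\le P(\mu t)\le1/2$. Now consider the output after the first local
step of round $t$.
\begin{itemize}
\item The neurons in $\mathcal{I}$ were active at the start of the round. So the
neurons with $a_r>0$ contribute at least $\sum_{r\in\mathcal{I}}a_r^2/12$.
\item A neuron with $a_r<0$ and $u_r<|a_r|/12$ contributes $0$. By induction
over the rounds $0,\dots,t$, it is inactive after the first local step of each,
and so its preactivation never increases.
\item A neuron with $a_r<0$ and $u_r\ge|a_r|/12$ has
$u_r(t)\le u_r+3\mu t|a_r|\le(1+36T)u_r$, and the first local step does not raise
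this. These neurons together contribute at least $-(1+36T)M(1/12)$.
\end{itemize}
Since $M(1/12)\le M(\mu_0)$, the output exceeds $1$ by (a) and (c). This proves
the claim.

If $\mu\le\mu_0$, the claim and induction finish the proof. If $\mu>\mu_0$, apply
the claim with $t=0$. Round $0$ overshoots, and so it permanently deactivates
every neuron with $a_r>0$ and $u_r<\mu a_r$. By \eqref{eq:move}, the other
neurons with $a_r>0$ satisfy $u_r(t)\le u_r+T\mu a_r\le(1+T)u_r$ for $t\le T$.
Neurons with $a_r<0$ contribute at most $0$. So for $1\le t\le T$,
\[
f_{U(t)}(x)\le(1+T)M(\mu)\le(1+T)M(\mu_0)\le1/2.\qedhere
\]
\end{proof}

\begin{thebibliography}{MMR{$^+$}17}

\bibitem[ALL19]{all19}
Z.~Allen-Zhu, Y.~Li, and Y.~Liang.
Learning and generalization in overparameterized neural networks, going beyond
two layers. In \emph{NeurIPS}, 2019.

\bibitem[CK20]{ck20}
Z.~Charles and J.~Kone\v{c}n\'y.
On the outsized importance of learning rates in local update methods.
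arXiv:2007.00878, 2020.

\bibitem[FMMS16]{fmms16}
R.~Frostig, C.~Musco, C.~Musco, and A.~Sidford.
Principal component projection without principal component analysis.
In \emph{ICML}, 2016.

\bibitem[GCL{$^+$}19]{gcl19}
R.~Gao, T.~Cai, H.~Li, C.-J. Hsieh, L.~Wang, and J.~D. Lee.
Convergence of adversarial training in overparametrized neural networks.
In \emph{NeurIPS}, 2019.

\bibitem[JLT21]{jlt21}
Z.~Ji, J.~D. Li, and M.~Telgarsky.
Early-stopped neural networks are consistent.
In \emph{NeurIPS}, 2021. arXiv:2106.05932.

\bibitem[JT20]{jt20}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small
test error with shallow ReLU networks. In \emph{ICLR}, 2020. arXiv:1909.12292.

\bibitem[JTX20]{jtx20}
Z.~Ji, M.~Telgarsky, and R.~Xian.
Neural tangent kernels, transportation mappings, and universal approximation.
In \emph{ICLR}, 2020. arXiv:1910.06956.

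\bibitem[LHY{$^+$}20]{lhy20}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang.
On the convergence of FedAvg on non-IID data.
In \emph{ICLR}, 2020. arXiv:1907.02189.

\bibitem[LSY22]{lsy}
X.~Li, Z.~Song, and J.~Yang.
Federated adversarial learning: A framework with convergence analysis.
arXiv:2208.03635, 2022. Conference version in \emph{ICML},
PMLR 202:19932--19959, 2023.

\bibitem[LT23]{lt23}
J.~D. Li and M.~Telgarsky.
On achieving optimal adversarial test error.
In \emph{ICLR}, 2023. arXiv:2306.07544.

\bibitem[MMR{$^+$}17]{mmr17}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem[MMS{$^+$}18]{mms18}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu.
Towards deep learning models resistant to adversarial attacks.
In \emph{ICLR}, 2018.

\bibitem[Nov62]{n62}
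A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Sti19]{s19}
S.~U. Stich.
Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.

\bibitem[Ver18]{v18}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZPD{$^+$}20]{zpd20}
Y.~Zhang, O.~Plevrakis, S.~S. Du, X.~Li, Z.~Song, and S.~Arora.
Over-parameterized adversarial training: An analysis overcoming the curse of
dimensionality. In \emph{NeurIPS}, 2020. arXiv:2002.06668.

\end{thebibliography}
\end{document}
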